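\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Vset}{\mathcal{V}}

\title{Off-policy Evaluation with Latent Confounders:\\ A Short Proof via Exact Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal balancing evaluates a policy from confounded data by weighting the observed rewards so as to minimize a worst-case error bound. For infinite-horizon Markov decision processes with latent confounders, Bennett, Kallus, Li and Mousavi proved that the minimum is $O_p(1/n)$, and hence that the estimator is root-$n$ consistent. Their proof combines the minimax theorem, Lagrangian duality, bracketing entropy, and a functional central limit theorem for mixing sequences. We give a short proof that needs none of these. The hypotheses of the theorem force the class of reward functions to span a finite-dimensional space. Least-squares weights therefore balance the whole class exactly, and the weak law of large numbers bounds their norm. The proof adds no hypothesis, removes the entropy condition, and allows a general state space. It also improves the bound on the effect of nuisance estimation.
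\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation (OPE) asks for the long-run average reward of one policy when the available trajectories come from another. The problem is harder when the logged actions responded to variables that nobody recorded. For example, a teacher may choose an exercise after noticing that a student is tired. Tiredness also lowers the student's score, so the log misrepresents the effect of the exercise.

\citet{bklm}, henceforth BKLM, treat this problem when the confounders are iid over time and their conditional law given each observed transition is available. They weight the rewards to minimize squared bias plus a variance penalty, in the worst case over a class $\Gset$ of mean reward functions. Their main theorem (Theorem~2) says that this minimum is $O_p(1/n)$. Their Theorem~1 turns that bound into root-$n$ consistency.\footnote{All references to BKLM follow the July 2020 arXiv version.}

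In this work, we give short, self-contained proofs of both theorems. The key observation is that the compactness and non-degeneracy hypotheses of BKLM leave only finitely many linear equations to balance. One explicit weight vector solves them all. Its worst-case bias is zero, so no uniform convergence argument is needed. The same weights show that a nuisance error $r_n\to0$ contributes $O_p(r_n)$ to the estimation error, where the earlier bound was $O_p(n^{1/2}r_n^2)$.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $Z_{1:n}=(Z_1,\dots,Z_n)$. For a function $f$ of one transition, $\e f$ is its stationary mean under the behavior policy, and $\e_n f=\frac1n\sum_{i=1}^n f(Z_i)$. Vectors of numbers carry the Euclidean norm. Limits of random quantities are in probability as $n\to\infty$.

\section{Problem Setting}\label{sec:prob}

The model is the Markov decision process with unmeasured confounding of \citet{zhang}, as used by BKLM. It has states in $\Sset$, actions in $[m]$, and confounders in $\Uset$. BKLM take $\Sset$ finite; here $\Sset$ and $\Uset$ may be any standard Borel spaces.

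At each step, a confounder $U$ is drawn from a fixed law, independently of the current state $S$ and of the past. The policy $\pi$ draws an action $A\sim\pi(\cdot\mid S,U)$. The reward $R$ and the next state $S'$ are then drawn independently from laws that depend on $(S,A,U)$. The mean reward is $\mu_A(S,U)$. Put $Z=(S,A,S')$ and $X=(Z,U)$.

The data are independent trajectories from a behavior policy $\pi_b$, with total length $n$. Their number and individual lengths are arbitrary. We observe $(Z_i,R_i)$ for $i\in[n]$. The target is $v(\pi_e)$, the stationary mean of $\mu_A(S,U)$ under an evaluation policy $\pi_e$.

\begin{assumption}[Mixing]\label{asm:mixing}
Along a trajectory of $\pi_b$, the coefficients
$\beta(t)=\e\sup_{E}|P(X_{t+1}\in E\mid X_1)-P(X_{t+1}\in E)|$
satisfy $\sum_{t\ge1}\beta(t)<\infty$.
\end{assumption}

\begin{assumption}[Ergodicity]\label{asm:ergodic}
Both policies make $(X_t)$ an ergodic chain, and the trajectories of $\pi_b$ are stationary.
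\end{assumption}

Let $d$ be the density of the stationary law of $S$ under $\pi_e$ with respect to that under $\pi_b$, so that $\e[d(S)]=1$. Fix a version $\varphi(\cdot\mid z)$ of the conditional law of $U$ given $Z=z$ under $\pi_b$.

\begin{assumption}[Overlap]\label{asm:overlap}
$d(S)$ is essentially bounded.
\end{assumption}

\begin{assumption}[Reward Variance]\label{asm:variance}
$\var[R\mid Z]\le\sigma^2$ almost surely.
\end{assumption}

\begin{assumption}[Mean Reward]\label{asm:mean}
Each $\mu_a(S,U)$ is essentially bounded.
\end{assumption}

Each of these assumptions follows from the one with the same number in BKLM.

\section{Related Work}

The only earlier proof of the main theorem that we know is that of BKLM, which builds on the contextual bandit argument of \citet{bk}. It first exchanges the infimum over weights with the supremum over $\Gset$ by the minimax theorem (their Lemma~4). It then finds weights for each $g\in\Gset$ separately by Lagrangian duality (Lemma~5). To bound these weights uniformly in $g$, it estimates the bracketing entropy of a class of squared conditional means and applies a functional central limit theorem for $\beta$-mixing sequences (Lemma~6). Further compactness arguments handle small and vanishing denominators. Our proof replaces all of this with one finite subcover and one matrix inverse.

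A second approach to minimax weights compares them with a Riesz representer \citep{hw,kong}. It covers infinite-dimensional classes for iid data, under Donsker conditions. It also rests on empirical process theory.

The ingredients we use are classical. Our weights are the linear calibration weights of \citet{ds}, also known as the implied weights of linear regression \citep{cz}. Their connection to minimax balancing over linear classes is well known; see \citet{bf} and the references there. Splitting the error into imbalance, noise, and sampling error is standard as well \citep{kallus,bfhz}. The covering step adapts a familiar proof of F.~Riesz's theorem on compact unit spheres, in which the sphere is covered by complements of hyperplanes. Our contribution is to notice that the full theorem of BKLM reduces to these facts.

\section{Theory for Exactly Balanced Policy Evaluation}\label{sec:theory}

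Given weights $W\in\mathbb R^n$ that are measurable with respect to $Z_{1:n}$, the estimator is $\hat\tau_W=\frac1n\sum_{i=1}^nW_iR_i$. For a measurable $g=(g_1,\dots,g_m)$ on $\Sset\times\Uset$ and a transition $z=(s,a,s')$, define
\[
h_g(z)=\int g_a(s,u)\,\varphi(du\mid z),\qquad
k_g(z)=d(s)\int\sum_{a'=1}^m\pi_e(a'\mid s,u)\,g_{a'}(s,u)\,\varphi(du\mid z).
\]
Both are linear in $g$. In this notation, the bias term and the objective of BKLM are
\[
B(W,g)=\frac1n\sum_{i=1}^nW_ih_g(Z_i)-\e_nk_g,\qquad
J_\lambda(W,g)=B(W,g)^2+\frac{\lambda}{n^2}\norm{W}^2,
\]
where $\lambda\ge0$ is fixed. The first theorem explains why one wants $J_\lambda$ to be small. BKLM state it for $\lambda\ge4\sigma^2$.

\begin{theorem}\label{thm:error}
Let Assumptions~\ref{asm:mixing}--\ref{asm:mean} hold, and let $\lambda>0$ or $\lambda=\sigma=0$. If $J_\lambda(W,\mu)=O_p(r_n)$, then
$\hat\tau_W=v(\pi_e)+O_p(\max(n^{-1/2},r_n^{1/2}))$.
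\end{theorem}

Since $\mu$ is unknown, one minimizes the supremum of $J_\lambda$ over a nonempty class $\Gset$ in a normed space of functions. Write $\Vset=\operatorname{span}\Gset$ and $\Gset^*=\{g/\norm{g}:g\in\Gset,\ g\ne0\}$. In the following assumptions, $\Gset^*$ may carry any topology, not necessarily that of the norm.

\begin{assumption}[Compactness]\label{asm:compact}
$\Gset^*$ is compact.
\end{assumption}

\begin{assumption}[Convexity]\label{asm:convex}
$\Gset$ contains all convex combinations of its elements.
\end{assumption}

\begin{assumption}[Symmetry]\label{asm:symmetric}
$\Gset=-\Gset$.
\end{assumption}

\begin{assumption}[Continuity]\label{asm:continuous}
For each $z$, the map $g\mapsto h_g(z)$ is continuous on $\Gset^*$.
\end{assumption}

\begin{assumption}[Boundedness]\label{asm:bounded}
For some $G<\infty$, all $g\in\Gset^*$ satisfy $\sup_{a,s,u}|g_a(s,u)|\le G$.
\end{assumption}

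\begin{assumption}[Non-degeneracy]\label{asm:nondegenerate}
$P(h_g(Z)\ne0)>0$ for each $g\in\Gset^*$.
\end{assumption}

Assumptions~\ref{asm:compact}--\ref{asm:bounded} follow from Assumptions~6--10 of BKLM. Assumption~\ref{asm:nondegenerate} is their Assumption~12 without its uniformity in $g$. Their Assumption~11, on bracketing entropy, is not needed. The next theorem therefore contains their main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:mixing}, \ref{asm:ergodic} and \ref{asm:compact}--\ref{asm:nondegenerate} hold. There are weights $W^\circ$, measurable with respect to $Z_{1:n}$, such that $\norm{W^\circ}^2=O_p(n)$ and, with probability tending to one, $B(W^\circ,g)=0$ for all $g\in\Vset$. Consequently,
\[
\inf_{W\in\mathbb R^n}\sup_{g\in\Gset}J_\lambda(W,g)=O_p(1/n).
\]
If $\Sset$ is finite, Assumptions~\ref{asm:compact} and \ref{asm:continuous} can be omitted.
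\end{theorem}

The proof, in Appendix~\ref{apx:proofs}, first shows that $\Vset$ has a finite basis. Let $h$ and $k$ be the column vectors that list $h_g$ and $k_g$ over this basis. The weights are
\begin{equation}\label{eq:weights}
W_i^\circ=h(Z_i)^\top\Sigma_n^{-1}\kappa_n,\qquad\text{where }\ \Sigma_n=\e_n[hh^\top],\quad\kappa_n=\e_nk.
\end{equation}
Finite dimension is a consequence of the original hypotheses, not an extra one. Appendix~\ref{apx:compactness} shows that it also follows from the lower bound on which the original proof relies. It further shows that, on a general state space, the theorem fails if $\Gset^*$ is only totally bounded.

Root-$n$ consistency follows at once. Suppose that Assumptions~\ref{asm:mixing}--\ref{asm:nondegenerate} hold, $\mu\in\Gset$, and $\lambda>0$. If $W^*$ minimizes $\sup_{g\in\Gset}J_\lambda(W,g)$ to within $O_p(1/n)$, then $J_\lambda(W^*,\mu)=O_p(1/n)$ by Theorem~\ref{thm:main}. Theorem~\ref{thm:error} then gives $\hat\tau_{W^*}=v(\pi_e)+O_p(n^{-1/2})$.

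\subsection{Sensitivity to Estimated Nuisances}

In practice, $\varphi$ and $d$ are replaced by estimates $\hat\varphi$ and $\hat d$ computed from $Z_{1:n}$. Hats on $h_g$, $k_g$, $B$ and $J_\lambda$ denote this substitution. As in Lemma~2 of BKLM, suppose that $\pi_e$ does not depend on $U$, and measure the error in $\hat\varphi$ through a norm $\norm{\cdot}_\Fset$ on functions of $u$:
\[
\Delta(z)=\sup_{\norm{f}_\Fset\le1}\Big|\int f(u)\,\hat\varphi(du\mid z)-\int f(u)\,\varphi(du\mid z)\Big|.
\]

\begin{lemma}\label{lem:nuisance}
Let Assumptions~\ref{asm:mixing}--\ref{asm:nondegenerate} hold, with $\mu\in\Gset$ and $\lambda>0$. Suppose that $\norm{g_a(s,\cdot)}_\Fset\le F<\infty$ for all $g\in\Gset$, $a$ and $s$, and that
\[
(\e_n\Delta^2)^{1/2}+\e_n|\hat d-d|=O_p(r_n),\qquad r_n\to0.
\]
If $W^*$ minimizes $\sup_{g\in\Gset}\hat J_\lambda(W,g)$ to within $O_p(1/n)$, then $\hat\tau_{W^*}=v(\pi_e)+O_p(\max(n^{-1/2},r_n))$.
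\end{lemma}

BKLM state their rate hypothesis for each observation and use it in this averaged form. They obtain the error $O_p(\max(n^{-1/2},n^{1/2}r_n^2))$, which gives consistency when $r_n=o(n^{-1/4})$. Lemma~\ref{lem:nuisance} gives consistency whenever $r_n\to0$. Its bound is never worse, because $r_n$ is the geometric mean of $n^{-1/2}$ and $n^{1/2}r_n^2$.

\section{Conclusion}

Under the hypotheses of BKLM, all of $\Gset$ can be balanced exactly by least-squares weights. The $O_p(1/n)$ bound is then just the variance penalty of those weights. We have not revisited the estimation of $d$ or the case of dependent confounders. Infinite-dimensional reward classes lie outside the original theorem, and the example in Appendix~\ref{apx:compactness} shows that they require a different hypothesis.

\begin{thebibliography}{99}

\bibitem[Ben-Michael et~al.(2021)]{bfhz}
E.~Ben-Michael, A.~Feller, D.~A. Hirshberg, and J.~R. Zubizarreta.
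The balancing act in causal inference. arXiv:2110.14831, 2021.

\bibitem[Bennett and Kallus(2019)]{bk}
A.~Bennett and N.~Kallus.
Policy evaluation with latent confounders via optimal balance. In \emph{NeurIPS}, 2019. arXiv:1908.01920.

\bibitem[Bennett et~al.(2020)]{bklm}
A.~Bennett, N.~Kallus, L.~Li, and A.~Mousavi.
Off-policy evaluation in infinite-horizon reinforcement learning with latent confounders. arXiv:2007.13893, 2020. Conference version in \emph{AISTATS}, PMLR 130:1999--2007, 2021.

\bibitem[Bruns-Smith and Feller(2022)]{bf}
D.~Bruns-Smith and A.~Feller.
Outcome assumptions and duality theory for balancing weights. In \emph{AISTATS}, 2022. arXiv:2203.09557.

\bibitem[Chattopadhyay and Zubizarreta(2023)]{cz}
A.~Chattopadhyay and J.~R. Zubizarreta.
On the implied weights of linear regression for causal inference. \emph{Biometrika}, 110, 2023. arXiv:2104.06581.

\bibitem[Deville and S\"arndal(1992)]{ds}
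J.-C. Deville and C.-E. S\"arndal.
Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382, 1992.

\bibitem[Grothendieck(1954)]{groth}
A.~Grothendieck.
Sur certains sous-espaces vectoriels de $L^p$. \emph{Canadian Journal of Mathematics}, 6:158--160, 1954.

\bibitem[Hirshberg and Wager(2021)]{hw}
D.~A. Hirshberg and S.~Wager.
Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021. arXiv:1712.00038.

\bibitem[Kallus(2018)]{kallus}
N.~Kallus.
Balanced policy evaluation and learning. In \emph{NeurIPS}, 2018. arXiv:1705.07384.

\bibitem[Kong(2025)]{kong}
J.~Kong.
On the asymptotics of the minimax linear estimator. arXiv:2510.16661, 2025.

\bibitem[Rudin(1991)]{rudin}
W.~Rudin.
\emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Zhang and Bareinboim(2016)]{zhang}
J.~Zhang and E.~Bareinboim.
Markov decision processes with unobserved confounders: A causal approach. Technical Report R-23, Purdue University, 2016.

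\end{thebibliography}

\appendix

\section{Additional Lemmas}

The only limit theorem we need is the weak law of large numbers. Its bounded case is also Lemma~3 of BKLM. We include the standard proof.

\begin{lemma}\label{lem:lln}
Let Assumptions~\ref{asm:mixing} and \ref{asm:ergodic} hold. If $f$ is essentially bounded, then $\var[\e_nf]=O(1/n)$. If $f$ is integrable, then $\e_nf\to\e f$.
\end{lemma}

\begin{proof}
Let $|f|\le M$. Conditioning on $X_1$ gives $|\mathrm{Cov}(f(Z_1),f(Z_{t+1}))|\le2M^2\beta(t)$ within a trajectory. Distinct trajectories are independent, so $\var[\e_nf]\le M^2(1+4\sum_t\beta(t))/n$.

For integrable $f$, apply this to $f\mathbf 1\{|f|\le M\}$. It gives $\limsup_n\e|\e_nf-\e f|\le2\e[|f|\mathbf 1\{|f|>M\}]$, which tends to zero as $M\to\infty$.
\end{proof}

\section{Omitted Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Under both policies, $U$ is independent of $S$ and has the same law. Hence $\e k_\mu=v(\pi_e)$. By Assumptions~\ref{asm:overlap} and \ref{asm:mean}, $k_\mu$ is essentially bounded, so Lemma~\ref{lem:lln} gives $\e_nk_\mu=v(\pi_e)+O_p(n^{-1/2})$. It remains to bound
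\[
Y=\hat\tau_W-\e_nk_\mu=B(W,\mu)+\frac1n\sum_{i=1}^nW_i\big(R_i-h_\mu(Z_i)\big).
\]
Each step uses a fresh confounder, so the law of $(Z_i,R_i)$ given $S_i$ and the past has the form $Q(dz\mid S_i)L(dr\mid z)$ for fixed kernels $Q$ and $L$. Multiplying these kernels shows that, given $Z_{1:n}$, the rewards are independent with laws $L(\cdot\mid Z_i)$. These laws have means $h_\mu(Z_i)$ and variances at most $\sigma^2$. Thus
\[
\e[Y^2\mid Z_{1:n}]\le B(W,\mu)^2+\frac{\sigma^2}{n^2}\norm{W}^2\le CJ_\lambda(W,\mu)
\]
for a constant $C$ depending only on $\sigma$ and $\lambda$. The conditional Markov inequality gives, for every $t>0$,
\[
P(Y^2>t^2r_n)\le C/t+P(J_\lambda(W,\mu)>tr_n).
\]
Hence $Y=O_p(r_n^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Gset=\{0\}$, take $W^\circ=0$. Assume otherwise.

\emph{The space $\Vset$ is finite-dimensional.}
Let $g=\sum_jc_jg^j$ be a nonzero linear combination of elements of $\Gset$. By convexity and symmetry, $g/\sum_j|c_j|\in\Gset$, so $g/\norm{g}\in\Gset^*$. By Assumptions~\ref{asm:bounded} and \ref{asm:nondegenerate},
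\begin{equation}\label{eq:span}
\text{every nonzero $g\in\Vset$ is bounded and has }\e h_g^2>0.
\end{equation}
In particular, the sets $\{g\in\Gset^*:h_g(z)\ne0\}$ cover $\Gset^*$ as $z$ varies. They are open and $\Gset^*$ is compact, so finitely many points $z_1,\dots,z_q$ suffice. (If $\Sset$ is finite, the cover is finite already.) The linear map $g\mapsto(h_g(z_1),\dots,h_g(z_q))$ vanishes nowhere on $\Gset^*$, so it is injective on $\Vset$. Hence $\dim\Vset\le q$.

\emph{Least-squares weights balance $\Vset$.}
Choose a basis $g^1,\dots,g^D\in\Gset$ of $\Vset$, and put $h=(h_{g^j})_{j\le D}$ and $k=(k_{g^j})_{j\le D}$. For $g=\sum_j\theta_jg^j$ we have $h_g=\theta^\top h$ and $k_g=\theta^\top k$. By \eqref{eq:span}, $h$ is bounded, $\norm{k}$ is at most a constant times the integrable function $d$, and $\Sigma=\e[hh^\top]$ is positive definite. Lemma~\ref{lem:lln}, applied to each entry, gives $\Sigma_n\to\Sigma$ and $\kappa_n\to\kappa=\e k$.

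So $\Sigma_n$ is invertible with probability tending to one. Define $W^\circ$ by \eqref{eq:weights} on this event, and set $W^\circ=0$ off it. On this event, for every $g\in\Vset$,
\[
B(W^\circ,g)=\theta^\top\big(\Sigma_n\Sigma_n^{-1}\kappa_n-\kappa_n\big)=0,
\qquad
\frac1n\norm{W^\circ}^2=\kappa_n^\top\Sigma_n^{-1}\kappa_n.
\]
The last quantity tends to $\kappa^\top\Sigma^{-1}\kappa<\infty$. Therefore $\sup_{g\in\Gset}J_\lambda(W^\circ,g)=O_p(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nuisance}]
For each fixed $g\in\Gset$, we have
\begin{equation}\label{eq:perturb}
|\hat h_g-h_g|\le F\Delta,\qquad
|\hat k_g-k_g|\le d\,F\Delta+|\hat d-d|\sup_{a,s,u}|g_a(s,u)|.
\end{equation}
Apply this to the basis in the preceding proof. Since $h$ and $d$ are essentially bounded, $\e_n[\hat h\hat h^\top]\to\Sigma$ and $\e_n\hat k\to\kappa$. The weights \eqref{eq:weights}, built from $\hat h$ and $\hat k$, therefore show that $\inf_W\sup_{g\in\Gset}\hat J_\lambda(W,g)=O_p(1/n)$.

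It follows that $\hat B(W^*,\mu)=O_p(n^{-1/2})$ and $\norm{W^*}^2=O_p(n)$. By Cauchy--Schwarz and \eqref{eq:perturb},
\[
|B(W^*,\mu)-\hat B(W^*,\mu)|\le\frac{\norm{W^*}}{\sqrt n}F(\e_n\Delta^2)^{1/2}+\e_n|\hat k_\mu-k_\mu|=O_p(r_n).
\]
Thus $J_\lambda(W^*,\mu)=O_p(1/n+r_n^2)$, and Theorem~\ref{thm:error} applies.
\end{proof}

\section{Discussion of the Compactness Assumption}\label{apx:compactness}

Nothing above depends on this appendix. Its purpose is to show that the reduction to finite dimension does not come from a narrow reading of the word ``compact''.

\subsection{The Lower Bound Used in the Original Proof}

BKLM use compactness of $\Gset^*$ to obtain $\alpha=\inf_{g\in\Gset^*}\e h_g^2>0$. Suppose that we assume this directly, in place of Assumptions~\ref{asm:compact} and \ref{asm:continuous}. Then $\dim\Vset\le G^2/\alpha$, so the proof of Theorem~\ref{thm:main} still applies.

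The argument is the usual one for a theorem of \citet{groth}; see \citet[Theorem~5.2]{rudin}. By scaling,
\[
h_g(z)^2\le G^2\norm{g}^2\le(G^2/\alpha)\,\e h_g^2\qquad\text{for all $g\in\Vset$ and all $z$.}
\]
Let $g^1,\dots,g^D\in\Vset$ be orthonormal for the inner product $\e[h_gh_{g'}]$, and put $h=(h_{g^j})_{j\le D}$. For fixed $z$, the choice $g=\sum_jh_{g^j}(z)g^j$ gives $\norm{h(z)}^4\le(G^2/\alpha)\norm{h(z)}^2$. Hence $D=\e\norm{h}^2\le G^2/\alpha$.

\subsection{Total Boundedness Is Not Enough}

Let $\lambda>0$. For any $W$ and $g$, Cauchy--Schwarz gives
\[
(\e_nk_g)^2=\Big(\frac1n\sum_{i=1}^nW_ih_g(Z_i)-B(W,g)\Big)^2\le J_\lambda(W,g)\Big(1+\frac n\lambda\e_nh_g^2\Big).
\]
So for each nonzero $g\in\Gset$,
\begin{equation}\label{eq:lower}
n\inf_W\sup_{g'\in\Gset}J_\lambda(W,g')\ \ge\ \frac{\lambda(\e_nk_g)^2}{\lambda/n+\e_nh_g^2}\ \to\ \frac{\lambda(\e k_g)^2}{\e h_g^2}.
\end{equation}

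Now let the states be iid uniform on $[0,1]$, let $\Uset$ be a single point, and let $m=2$. Take $\pi_b(1\mid s)=(1-s)^2$ and $\pi_e(1\mid s)=1$. Then $d=1$, and $\beta(t)=0$ for $t\ge2$. Let $\Gset$ consist of the functions
\[
g_a(s)=\sum_{j\ge0}c_{aj}(s/2)^j\qquad\text{with}\qquad\norm{g}^2=\sum_{a,j}c_{aj}^2\le1.
\]
This is the unit ball for the kernel $1/(1-st/4)$. It is convex, symmetric, and uniformly bounded. In the supremum norm it is compact, and $h_g(z)$ and $k_g(z)$ are continuous in $g$.

Truncating the series and rounding its coefficients shows that $\Gset$ has entropy $O(\log^2(1/\epsilon))$ in the supremum norm. So $\Gset^*$ is totally bounded and satisfies the entropy condition of BKLM. A nonzero component $g_a$ is analytic near $[0,1]$ and has finitely many zeros in it. Each action has probability at least $1/3$, so $\sup_{g\in\Gset^*}P(h_g(Z)=0)\le2/3$.

Thus all hypotheses of Theorem~2 of BKLM hold, except that $\Sset$ is infinite and $\Gset^*$ is not closed in the supremum norm. However, $g=((s/2)^j,0)$ gives
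\[
\frac{(\e k_g)^2}{\e h_g^2}=\frac{\big(\int_0^1s^j\,ds\big)^2}{\int_0^1s^{2j}(1-s)^2\,ds}=\frac{(2j+1)(2j+3)}{j+1},
\]
which is unbounded in $j$. By \eqref{eq:lower}, $n\inf_W\sup_{g\in\Gset}J_\lambda(W,g)\to\infty$, so the conclusion fails.

Finally, Lemma~1 of BKLM asserts that kernel balls satisfy the compactness assumption. Its proof identifies the sphere $\Gset^*$ with the ball $\Gset$, and the assertion needs the kernel to have finite rank. Otherwise $\Gset^*$ contains an orthonormal sequence, which tends to zero pointwise, so $\Gset^*$ is not compact in any topology that makes evaluations continuous. This limits the classes to which their Theorem~2 applies, but it does not affect the truth of that theorem.

\end{document}
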